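# The Extrapolation of Elementary Sequences from Noisy Examples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Laird and Saul proved that an elementary stream over a freely generated type can be identified from finitely many error-free examples. Their theorem does not bound the number of examples, and their time bound is exponential in the delay. We prove that identification remains possible when almost half the examples are wrong, and that it takes polynomial time for every delay.

Suppose the stream has a description of size $\sigma$, and each example is independently correct with probability at least $\frac12+\gamma$ and otherwise arbitrary. From $O(\sigma\gamma^{-2}\log(2\sigma/\delta))$ examples our algorithm finds, with probability at least $1-\delta$, a description of no greater delay that predicts every future value exactly. It also corrects any $e$ adversarial errors from $O(\sigma(e+1))$ examples. Both sample sizes are optimal up to constant factors, and the noise threshold $\frac12$ cannot be raised.

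## 1 Introduction

Consider this sequence of pairs:

$$a,\quad [a,b],\quad [[a,b],a],\quad [[[a,b],b],b],\quad [[[[a,b],b],b],b],\ \ldots$$

The third element looks like a misprint, and the fourth and fifth both contain the value it should have had. This suggests that a recursively defined stream can repair its own errors. Three difficulties stand in the way of a general algorithm.

1. The copies of a value can be located only when the recursion is known, and there are exponentially many recursions to try.
2. A wrong rule may fail only a few times in every $\sigma$ examples, where $\sigma$ is the size of the description. Noise can make a right rule appear to fail most of the time.
3. We cannot wait for a clean stretch of data. At a constant error rate, the wait for $\sigma$ consecutive correct examples is exponential in $\sigma$.

Our approach is to refute a wrong rule by finding a rival that predicts better. A single true violation of a wrong rule points to a short list of rivals. One of them predicts part of the stream correctly and contradicts the wrong rule on many examples. A majority vote on just those examples then decides the matter.

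The main result is Theorem 12, and Theorem 13 gives the matching lower bounds.

## 2 Related Work

Laird and Saul [7] introduced elementary descriptions. Their Correctness Theorem [7, Theorem 14] concerns a stream of delay $k$ presented without errors. It says that, after some finite number of examples, all hypotheses of delay at most $k$ retained by their algorithm are correct. The proof covers freely generated types, and the time bound is polynomial only for fixed $k$. They list noisy sequences, and sample bounds in terms of latency, as problems for further work.

The model is developed further in [8]. Laird [6] gives a general Bayesian method for scoring hypotheses on noisy data, with sequence prediction among its motivations. We know of no earlier polynomial-time identification of elementary streams at a constant error rate.

Over a free type, an elementary description can be viewed as a top-down tree transducer with unary input. Lemay, Maneth and Niehren [10] learn top-down transducers in polynomial time from error-free characteristic samples. Handa and Rinard [4] study program synthesis from noisy examples by optimization over tree automata.

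The closest work on errors concerns linear recurrences. Comer, Kaltofen and Pernet [2] recover a recurrence of order $t$ from $2t(2e+1)$ terms containing $e$ errors. Kaltofen and Pernet [5] list-decode more errors by searching arithmetic progressions. Both methods need an error-free progression of $2t$ terms, and so meet the third difficulty above. Our lower bound for $e$ errors adapts their periodic example.

Several of our tools are standard. Random noise was studied by Angluin and Laird [1], and our version, with varying error rates, follows [11]. Lemma 5 rests on the dimension argument for term equations [9]. Comparing two predictors on held-out examples where they disagree is a familiar method of hypothesis selection; see [3]. The new step is Lemma 8, which supplies the predictors to be compared.

## 3 Data Types and Structures

### 3.1 Types

The objects of a freely generated type are finite terms over a finite set of constructors. Write $t|i$ for the $i$th argument of $t$, and $t|0$ for a new constant naming the root constructor of $t$. Every other selection, including any selection from a new constant, yields the new constant $\bot$.

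For words of nonnegative integers, put $t|\varepsilon=t$ and $t|uv=(t|u)|v$. Intervals such as $(A,B]$ are sets of integers.

### 3.2 Streams

**Definition 1** An *elementary description* [7] is a finite tree of stream names. Each name $U$ has one equation, of one of three kinds:

- *initial-value:* $U=\langle a\mid T\rangle$, where $T$ is the child of $U$. This means $U_1=a$ and $U_{n+1}=T_n$.
- *functional:* $U=f(T^1,\ldots,T^j)$, where $j\ge0$ and the $T^i$ are the children of $U$. The constructor $f$ acts elementwise.
- *equality:* $U=T$, where $U$ is a leaf and $T$ is an ancestor. The path from $T$ down to $U$ must pass an initial-value equation.

The *delay* is one plus the largest number of initial-value equations on a path from the root. The *size* is the number of equations plus the number of symbols in the initial values.

The equations have a unique solution [7, Lemma 5]. Over pairs, a description with latency $\lambda$ in the sense of [7], counting atoms, has size exactly $2\lambda-1$. Our bounds are therefore also bounds in terms of latency.

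Fix a stream $X=\langle x_1,x_2,\ldots\rangle$ and a description $D$ of it with delay $k$ and size at most $\sigma$. Note that $k\le\sigma$.

The learner sees terms $z_1,z_2,\ldots$, and example $n$ is *correct* if $z_n=x_n$. The presentation has *advantage* $\gamma$ if the $z_n$ are independent and each is correct with probability at least $\frac12+\gamma$. Their distributions are otherwise arbitrary and may depend on $n$ and $X$.

### 3.3 Sites and Rules

**Definition 2** The root of $D$ has *site* $\varepsilon$. The child of an initial-value equation has the same site as its parent. The $i$th child of a functional equation at site $p$ has site $pi$.

Thus each site carries a possibly empty chain of initial-value equations, followed by one functional or equality equation. We call it a *functional* or *equality* site accordingly. The *terminals* are the equality sites and the words $p0$ with $p$ a functional site.

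A *rule* is a triple $(q,c,s)$ consisting of two words and an integer $s\ge1$. It *holds at $n$* if
$$x_{n+s}|qc=x_n|q,$$
and it is *valid* if it holds at every $n>4\sigma$. It is a *site rule* if $qc$ is a site and $s<\sigma$.

Sites are closed under prefixes, terminals have length at most $\sigma$, and no terminal is a proper prefix of a site. There are at most $\sigma^3$ site rules.

**Lemma 3**

(a) Every terminal $\tau$ equals $qc$ for a valid rule $(q,c,s)$ with $s\le\sigma$. If $\tau$ is an equality site, we may take $s<k$. Also, $x_n|\tau\ne\bot$ for $n\ge\sigma$.

(b) If $n\ge\sigma$ and $x_n|v0\ne\bot$, then some prefix of $v0$ is a terminal.

PROOF: If a name $U$ at site $p$ has $j$ initial-value equations strictly above it, then $j<k$ and
$$x_n|p=U_{n-j}\qquad(n>j).\tag{1}$$
This follows by induction down the tree.

Suppose the equation of $U$ is $U=T$, where $T$ has site $q$ and $j'$ initial-value equations strictly above it. Write $p=qc$. By (1), the rule $(q,c,j-j')$ is valid, and $1\le j-j'<k$. If the equation of $U$ is functional, then $x_n|p0$ is constant for $n>j$, so $(p0,\varepsilon,1)$ is valid. In both cases (1) shows that the value at the terminal is not $\bot$. This proves (a).

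For (b), let $p$ be the longest prefix of $v$ that is a site. If it is an equality site, we are done. If it is functional and $p\neq v$, the next letter $i$ of $v$ must select an argument of its constructor. Then $pi$ is a site, a contradiction. Hence $v0=p0$. ∎

### 3.4 Substreams

**Lemma 4** To each word $v$ one can assign an integer $W(v)\ge0$ such that:

(a) the stream $(x_{n+W(v)}|v)_{n\ge1}$ either is the stream of a name of $D$ or is periodic with period at most $\sigma$;

(b) $x_n|v\ne\bot$ for at most $\sigma$ indices $n\le W(v)$;

(c) $W(v)<\sigma$ if $v$ is a site or a terminal.

PROOF: Trace $v$ through $D$, starting at the root with a counter equal to zero. Stop if all of $v$ has been read, or if the current name has already been visited with the same unread suffix. Otherwise proceed as follows.

- At an equality, move to the name it refers to.
- At an initial-value equation, move to the child and increment the counter.
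- At a functional equation, if the next letter selects an argument, read it and move to that child. If it does not, stop.

Let $W(v)$ be the final count. Whenever the trace is at $U$ with count $j$ and unread suffix $v'$, we have $x_{n+j}|v=U_n|v'$ for all $n\ge1$.

When the trace stops, there are three possibilities: $v'$ is empty, or $U$ lies on a cycle of initial-value and equality equations, or $U_n|v'$ is constant. On such a cycle $U$ is periodic with period at most $\sigma$. This gives (a).

For $n\le W(v)$, consider the step at which the count becomes $n$. It occurs at an equation $U=\langle a\mid T\rangle$ with some unread suffix $v'$, and $x_n|v=a|v'$. Different $n$ give different pairs $(U,v')$. If $a|v'\ne\bot$, then $v'$, with any final $0$ removed, addresses a symbol of $a$. All these suffixes end in the same letter, so different pairs address different symbol occurrences in $D$. This gives (b).

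For a site or terminal, the trace only descends the tree, which gives (c). ∎

A *term map* is a map on $R$-tuples of terms, each of whose coordinates is given by a term in $R$ variables.

Let $y_n$ list the $n$th values of those names in a description that have initial-value equations. The $n$th value of every name is a fixed term in $y_n$. To find it, unfold the functional and equality equations. This terminates, because functional steps descend the tree and keep the number $j$ in (1) unchanged, while equalities decrease it. Consequently $y_{n+1}=\Phi(y_n)$ for a term map $\Phi$.

**Lemma 5** Let $y_{n+1}=\Phi(y_n)$ for a term map on $R$-tuples, and let $E$ be an equation between terms in $R$ variables.

(a) If $R+1$ consecutive $y_n$ satisfy $E$, then so do all later ones.

(b) If $y_n$ satisfies $E$ for all large $n$, then it does so for all $n\ge R+1$.

PROOF: Call a set of tuples *closed* if it is the solution set of a family of term equations. Suppose $C_0\supsetneq\cdots\supsetneq C_j\ne\emptyset$ are closed. For each $i\ge1$ choose an equation true throughout $C_i$ but not throughout $C_{i-1}$, and solve these equations in order by unification. They are jointly solvable, and none follows from its predecessors, so each eliminates at least one more variable. Hence $j\le R$.

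(a) Let $Z_j$ be the closed set of $y$ such that $\Phi^i(y)$ satisfies $E$ for $0\le i<j$. Since $Z_{R+1}\neq\emptyset$, we have $Z_j=Z_{j+1}$ for some $j\le R$. This set is mapped into itself by $\Phi$, and its members satisfy $E$. It contains the first of the given tuples.

(b) Let $G_j$ be the smallest closed set containing all $y_n$ with $n\ge j$. Then $G_j=G_{j+1}$ for some $j\le R+1$. The closed set $\Phi^{-1}(G_{j+2})$ contains $G_{j+1}$ and hence $y_j$. Thus $y_{j+1}\in G_{j+2}$, so $G_{j+1}=G_{j+2}$. By induction all later sets equal $G_j$, and $E$ holds throughout one of them. ∎

**Lemma 6** Let $s\ge0$ and $W\ge\max\{W(v),W(v')\}$. If $x_n|v\ne x_{n+s}|v'$ for some $n>W+3\sigma$, then this happens at least once among any $3\sigma$ consecutive indices greater than $W$.

In particular, an invalid site rule fails at least once among any $3\sigma$ consecutive indices greater than $\sigma$.

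PROOF: Start with the term map of $D$. For each of $v,v'$ that is in the periodic case of Lemma 4(a), add at most $\sigma$ cyclically permuted coordinates holding one period. There are now $R\le3\sigma-1$ coordinates.

For $n>W$, both $x_n|v$ and $x_{n+s}|v'$ are fixed terms in $y_{n-W}$. By Lemma 5(b) they differ infinitely often, and Lemma 5(a) bounds the gaps. For the last assertion take $W=\sigma$. ∎

## 4 The Extrapolation Algorithm

The algorithm receives $\sigma$ and two integers $1\le H\le L$. It is not told $k$. Put
$$M=15\sigma L,\qquad N=19\sigma L,\qquad I=(4\sigma,\,M-\sigma].$$
The algorithm reads $z_1,\ldots,z_N$. The *late* examples, those after $M$, are used to make proposals. The *early* examples are used to judge them.

**The *VOTE* routine.** For a rule $(q,c,s)$ with $s\le\sigma$ and an index $n\le M$, the routine $\mathit{VOTE}(q,c,s;n)$ returns a most frequent value among the $L$ terms
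$$z_{n+js}|qc^{\,j},\qquad M<n+js\le M+sL.$$
Ties are broken in a fixed way.

**The *TEST* routine.** To test $(q,c,s)$, put $p=qc$. Consider each $m\in(M,\,M+4\sigma H-s]$ for which $z_m|q$ and $z_{m+s}|p$ are distinct and neither is $\bot$.

1. Descend in these two terms, always into the first differing argument, until the root constructors differ. Let $\mu$ be the path taken, followed by $0$.

2. Form a *challenge* for every choice of
   - a prefix $u$ of $\mu$ with $|u|\le\sigma$;
   - a side $(b,h)\in\{(q,0),(p,s)\}$;
   - a factorization $bu=q'c'v$ with $|q'c'|\le\sigma$;
   - an integer $1\le s'\le\sigma$.

3. For each challenge and each $n\in I$, compute two predictions of $x_{n+h}|bu$:
$$Y_n=\mathit{VOTE}(q,c,s;n)|u,\qquad C_n=\mathit{VOTE}(q',c',s';n+h)|c'v.$$
The *jury* of the challenge is $J=\{n+h: n\in I,\ C_n\ne Y_n\}$.

4. The challenge *succeeds* if $|J|\ge L$ and $z_{n+h}|bu=C_n$ for more than half of the indices $n+h\in J$.

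The rule is rejected if some challenge succeeds, and accepted otherwise.

**The *BUILD* routine.** Given a delay bound $K$, the call $\mathit{BUILD}_K(p)$ defines a name $U_p$. It tests every rule $(q,c,s)$ with $qc=p$ and $s<K$.

- *Case: some rule is accepted.* Take the first, and put $a_i=\mathit{VOTE}(q,c,s;4\sigma+i)|c$ for $1\le i\le s$. With fresh names $T^i$, emit
$$U_p=\langle a_1\mid T^1\rangle,\quad\ldots,\quad T^{s-1}=\langle a_s\mid T^s\rangle,\quad T^s=U_q.$$
- *Case: none is accepted.* Let $f$, of arity $j$, be the constructor named by $\mathit{VOTE}(p0,\varepsilon,1;M)$. Emit $U_p=f(U_{p1},\ldots,U_{pj})$ and call $\mathit{BUILD}_K$ on $p1,\ldots,pj$.

A run is abandoned if it would exceed $\sigma$ calls or emit an ill-formed equation. Otherwise $\mathit{BUILD}_K(\varepsilon)$ yields an elementary description $D_K$ with delay at most $K$ and at most $\sigma^2$ initial values.

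**The main routine.** Run $\mathit{BUILD}_K(\varepsilon)$ for $K=1,\ldots,\sigma$. Output the first $D_K$ whose stream agrees with that of $D_\sigma$ on $2\sigma^2+1$ initial elements. If $D_\sigma$ does not exist, report failure.

## 5 Analysis

We first isolate what the algorithm needs from the noise. Under these conditions, the Soundness and Completeness Lemmas show that *TEST* accepts a site rule exactly when it is valid.

**Definition 7** The sample is *fair* if the following hold.

- (F1) For each $s\le\sigma$, more than half the examples are correct in each residue class modulo $s$ within $(M,M+sL]$.
- (F2) Every invalid site rule $(q,c,s)$ fails at some $m\in(M,\,M+4\sigma H-s]$ for which examples $m$ and $m+s$ are both correct.
- (F3) More than half the examples are correct in every jury of size at least $L$ formed in testing any site rule.

Let $(q,c,s)$ be valid and $n>4\sigma$. Induction on $j$ gives $x_{n+js}|qc^j=x_n|q$. Hence (F1) implies
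$$\mathit{VOTE}(q,c,s;n)=x_n|q\qquad\text{for valid rules with } s\le\sigma \text{ and } 4\sigma<n\le M.\tag{2}$$

### 5.1 Soundness

We follow a violation down the two terms until both sides have reached a terminal. At that depth both sides can be computed by *VOTE*. The next lemma shows that they also disagree there many times.

**Lemma 8** [AMPLIFICATION] Let $(q,c,s)$ be a site rule, $p=qc$, and $m>M$. Let $\mu$ be a word ending in $0$ such that $x_m|q\mu$ and $x_{m+s}|p\mu$ are distinct and neither is $\bot$. Then $\mu$ has a prefix $u$ with $|u|\le\sigma$ such that:

(a) each of $qu$ and $pu$ has a terminal as a prefix;

(b) $x_n|qu\ne x_{n+s}|pu$ for at least $2L$ indices $n\in I$.

PROOF: By Lemma 3(b), both $q\mu$ and $p\mu$ have terminal prefixes. No terminal is a proper prefix of $q$ or $p$, so these have the forms $qu_1$ and $pu_2$. Let $u$ be the longer of $u_1$ and $u_2$. Then (a) holds, and one of $qu,pu$ is itself a terminal, so $|u|\le\sigma$. Put $W=6\sigma+2L$.

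- *Case: $W(qu)\le W$ and $W(pu)\le W$.* Since $u$ is a prefix of $\mu$, we have $x_m|qu\ne x_{m+s}|pu$. Also $m>M\ge W+3\sigma$. Lemma 6 gives at least $2L$ disagreements in $(W,W+6\sigma L]$. This interval lies in $I$, because $W+6\sigma L\le14\sigma L\le M-\sigma$.

- *Case: one of $W(qu),W(pu)$ exceeds $W$.* By Lemma 4(c) that word is not a terminal, so the other one is. Consider the $\sigma+2L$ indices $n\in(4\sigma,5\sigma+2L]\subseteq I$. For each of them $n+s\le W$. By Lemma 4(b), the nonterminal side equals $\bot$ for all but at most $\sigma$ of these indices. By Lemma 3(a), the terminal side never does. ∎

**Lemma 9** [SOUNDNESS] On a fair sample, *TEST* rejects every invalid site rule.

PROOF: Let $(q,c,s)$ be the rule, put $p=qc$, and take $m$ from (F2). Both examples are correct, so the word $\mu$ that *TEST* computes at $m$ satisfies the hypothesis of Lemma 8. Take $u$ from that lemma.

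For each side $(b,h)$, Lemma 3(a) supplies a valid rule $(q',c',s')$ with $s'\le\sigma$ such that $q'c'$ is a terminal prefix of $bu$. The routine forms the corresponding challenge. By (2), this challenge has
$$C_n=x_{n+h}|bu\qquad\text{for all } n\in I.$$

The two challenges share the same $Y_n$. At $2L$ or more indices their values $C_n$ differ from each other, and at each such index at least one of them differs from $Y_n$. So one of the two juries has size at least $L$. Every correct example in that jury agrees with $C_n$, and by (F3) the challenge succeeds. ∎

### 5.2 Completeness

**Lemma 10** [COMPLETENESS] On a fair sample, *TEST* accepts every valid site rule.

PROOF: Consider any challenge, including one derived from incorrect examples. By (2) and validity,
$$Y_n=x_n|qu=x_{n+s}|pu\qquad(n\in I).$$
Whichever side the challenge uses, every correct example in its jury agrees with $Y_n$, and therefore not with $C_n$. By (F3) the challenge cannot succeed. ∎

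### 5.3 Correctness

**Lemma 11**

(a) Let the presentation have advantage $\gamma\in(0,\frac12]$, and let $0<\delta<1$. With $H=\lceil12\ln(2\sigma/\delta)\rceil$ and $L=\lceil H/\gamma^2\rceil$, the sample is fair with probability at least $1-\delta$.

(b) With $H=e+1$ and $L=2e+1$, every sample with at most $e$ incorrect examples is fair.

PROOF: Divide $(M,M+4\sigma H]$ into $H$ intervals of length $4\sigma$. By Lemma 6, an invalid site rule fails at some $m$ among the first $3\sigma$ indices of each interval, and $m+s$ then lies in the same interval. This gives $H$ disjoint pairs of indices, chosen without reference to the noise. Condition (F2) holds for the rule if both examples of some pair are correct.

In case (b), one of the $e+1$ pairs contains no error, and every set of at least $2e+1$ examples has a correct majority. This proves (b).

In case (a), each pair is correct with probability at least $\frac14$, independently of the others. So (F2) fails with probability at most $\sigma^3(3/4)^H\le\sigma^3e^{-H/4}$.

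By Hoeffding's inequality, a fixed set of at least $L$ examples lacks a correct majority with probability at most $\exp(-2\gamma^2L)\le\exp(-2H)$. Condition (F1) involves at most $\sigma^2$ fixed sets.

For (F3), condition on all the late examples. They determine every challenge and every jury. The juries consist of early examples, whose distribution is unchanged by this conditioning. Each site rule has at most
$$4\sigma H\cdot(\sigma+1)\cdot2\cdot(\sigma+1)^2\cdot\sigma\le64\sigma^5H$$
challenges, so there are at most $64\sigma^8H$ juries.

The total probability of failure is therefore at most
$$65\sigma^8H\exp(-2H)+\sigma^3\exp(-H/4)\le65\sigma^8\Big(\frac{\delta}{2\sigma}\Big)^{12}+\sigma^3\Big(\frac{\delta}{2\sigma}\Big)^{3}<\delta.\qquad∎$$

**Theorem 12** [CORRECTNESS] Let $X$ be a stream over a freely generated type, with an elementary description of delay $k$ and size at most $\sigma$. With the parameters of Lemma 11, the algorithm outputs an elementary description of
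$$\langle x_{4\sigma+1},x_{4\sigma+2},\ldots\rangle$$
with delay at most $k$ in each of the following settings:

(a) with probability at least $1-\delta$, from $N=O(\sigma\gamma^{-2}\log(2\sigma/\delta))$ examples presented with advantage $\gamma$;

(b) always, from $N=19\sigma(2e+1)$ examples of which at most $e$ are incorrect.

Its running time is bounded by a polynomial, independent of $k$, in $N$ and the total size of the examples.

PROOF: By Lemma 11 we may assume that the sample is fair. Let $k\le K\le\sigma$.

We claim that $\mathit{BUILD}_K$ is called only on sites. The first call is on the site $\varepsilon$. At a site, all rules tested are site rules, so by Lemmas 9 and 10 exactly the valid ones are accepted. At an equality site, Lemma 3(a) provides a valid rule with $s<K$, and the recursion stops. The recursion can thus continue only at a functional site $p$. There $(p0,\varepsilon,1)$ is valid, so by (2) the right constructor is found, and the next calls are again on sites. This proves the claim and bounds the number of calls by $\sigma$.

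Assign to each $U_p$ the stream $(x_n|p)_{n>4\sigma}$, and to each $T^i$ emitted at $p$ the stream $(x_n|p)_{n>4\sigma+i}$. The functional equations hold by (1), the initial-value equations by (2), and the equalities by validity. The run is therefore not abandoned, and by uniqueness of solutions $D_K$ describes $(x_n)_{n>4\sigma}$.

In particular $D_k$ and $D_\sigma$ are both correct, so the output is some $D_K$ with $K\le k$. The joint term map of $D_K$ and $D_\sigma$ has at most $2\sigma^2$ coordinates. By Lemma 5(a), their agreement on $2\sigma^2+1$ initial elements implies that their streams are equal.

The running time is bounded in Section 5.4. ∎

### 5.4 Complexity: An Upper Bound

Store the examples in one directed acyclic graph in which equal subterms share a node. This takes polynomial time. Afterwards each selection or equality test is a single pointer operation.

There are at most $\sigma^2$ calls of *BUILD* in all. Each tests $O(\sigma^2)$ rules, each test forms $O(\sigma^5H)$ challenges, and each challenge makes $O(N)$ calls of *VOTE*. A vote follows $L$ words of length $O(\sigma N)$. Only the first $\sigma$ letters of $\mu$ are needed. The final comparisons generate polynomially many new shared nodes.

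Thus the work after reading the input is polynomial in $N$. The time bound also holds when the examples arrive as graphs with sharing, even if they are exponentially large as trees.

### 5.5 Large Initial Values

Suppose $D$ has $w$ sites. Then Theorem 12 holds for every $\sigma\ge2kw$, however large the initial values are.

Indeed, $D$ has at most $kw$ equations, and the sizes of its initial values entered only through Lemma 4(b). That statement was applied only to the words $qu$ and $pu$ of Lemma 8, which have length less than $2w$. The initial-value equations that a trace passes before any one letter are distinct and lie on a single path from the root. Hence $W(v)\le(k-1)|v|\le\sigma$ for these words, and Lemma 4(b) is immediate.

## 6 Reliability and Confidence

### 6.1 A Lower Bound

Say that a procedure *extrapolates* $X$ if it outputs a stream that agrees with $X$ from some index on. This is less than Theorem 12 delivers. We place no limit on the procedure's time or hypothesis language.

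**Theorem 13** Consider the streams with descriptions of size at most $\sigma$ over pairs with two atoms. Let $\sigma\ge17$ and $P=\lfloor(\sigma-1)/2\rfloor$.

(a) Let $0<\gamma,\delta\le\frac14$. If a procedure extrapolates each of these streams with probability at least $1-\delta$ from $N$ examples, under every presentation with advantage $\gamma$, then
$$N\ge\frac{P\ln(P/\delta)}{192\gamma^2}.$$

(b) If it always extrapolates them despite any $e$ errors, then $N\ge P(2e+1)$.

(c) With advantage $0$, no number of examples guarantees a success probability above $\frac12$.

PROOF: Let $X^0$ be the constant stream $a$. For $1\le\theta\le P$, let $X^\theta$ equal $b$ at indices congruent to $\theta$ modulo $P$, and $a$ elsewhere. Each has a description of size at most $2P+1\le\sigma$.

(a) We use the standard change-of-measure argument. Let the noise exchange $a$ and $b$ with probability $\frac12-\gamma$, and let $Q_\theta$ be the resulting law for $X^\theta$. Let $E_\theta$ be the event that the output eventually agrees with $X^\theta$. Let $N_\theta$ count the indices up to $N$ that are congruent to $\theta$.

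The events $E_0,\ldots,E_P$ are disjoint, so $\sum_{\theta\ge1}Q_0(E_\theta)\le\delta$. Also $\sum_{\theta\ge1}N_\theta=N$. By Markov's inequality, some $\theta\ge1$ has both $Q_0(E_\theta)\le3\delta/P$ and $N_\theta\le3N/P$. For this $\theta$, the relative entropy satisfies
$$\mathrm{KL}(Q_\theta\|Q_0)=2\gamma N_\theta\ln\frac{1+2\gamma}{1-2\gamma}\le16\gamma^2N_\theta\le\frac{48\gamma^2N}{P}.$$
The data-processing inequality, applied to the event $E_\theta$, gives
$$\mathrm{KL}(Q_\theta\|Q_0)\ge(1-\delta)\ln\frac{P}{3\delta}-\ln2\ge\frac14\ln\frac P\delta,$$
where the last step uses $P/\delta\ge32$. Together these prove (a).

(b) If $N<P(2e+1)$, then $X^0$ and $X^P$ differ in at most $2e$ of the first $N$ places. Some sample is within $e$ errors of both.

(c) Independent uniform choices from $\{a,b\}$ present both constant streams with advantage $0$. ∎

The omission of $O(\sigma)$ initial values in Theorem 12 is also necessary. The stream that differs from $X^0$ only by a $b$ at index $P$ has a description of size $2P+1$, and a single error turns either stream into the other.

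### 6.2 Unknown Parameters

A learner that knows neither $\sigma$ nor $\gamma$ can proceed in stages. At stage $j\ge2$, as soon as enough examples have arrived, it runs the algorithm with size bound $j$, advantage $1/j$ and $\delta=j^{-2}$.

For any elementary stream and any positive advantage, Theorem 12 applies at all large stages. The failure probabilities are summable. By the Borel–Cantelli lemma, with probability one the learner makes only finitely many wrong predictions of the true stream.

## 7 Summary

Over freely generated types, elementary streams can be extrapolated exactly, in polynomial time for unbounded delay, at every noise rate below one half. For pair streams of latency $\lambda\ge9$ and $\gamma,\delta\le\frac14$, the optimal number of examples is $\Theta(\lambda\gamma^{-2}\log(\lambda/\delta))$. With $e$ adversarial errors it is $\Theta(\lambda(e+1))$.

Two questions remain. The proof of Theorem 12(a) uses the independence of early and late examples, so it does not cover an adversary who sees all the error locations before choosing the wrong values. The method also needs unique decomposition into arguments, so it does not apply to strings under concatenation or to the natural numbers.

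## References

[1] D. Angluin and P. Laird. Learning from noisy examples. *Machine Learning*, 2:343–370, 1988.

[2] M. Comer, E. Kaltofen, and C. Pernet. Sparse polynomial interpolation and Berlekamp/Massey algorithms that correct outlier errors in input values. In *Proc. ISSAC*, 2012.

[3] L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation.* Springer, 2001.

[4] S. Handa and M. Rinard. Program synthesis over noisy data with guarantees. arXiv:2103.05030, 2021.

[5] E. Kaltofen and C. Pernet. Sparse polynomial interpolation codes and their decoding beyond half the minimal distance. arXiv:1403.3594, 2014.

[6] P. Laird. Weighing hypotheses: Incremental learning from noisy data. In *AAAI Spring Symposium*, Technical Report SS-93-06, 1993.

[7] P. Laird and R. Saul. The extrapolation of elementary sequences. Technical Report FIA-92-31, NASA Ames Research Center, 1992.

[8] P. Laird, R. Saul, and P. Dunning. A model of sequence extrapolation. In *Proc. COLT*, pages 84–93, 1993.

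[9] J.-L. Lassez, M. Maher, and K. Marriott. Unification revisited. In J. Minker, editor, *Foundations of Deductive Databases and Logic Programming.* Morgan Kaufmann, 1988.

[10] A. Lemay, S. Maneth, and J. Niehren. A learning algorithm for top-down XML transformations. In *Proc. PODS*, 2010.

[11] P. Massart and É. Nédélec. Risk bounds for statistical learning. *Annals of Statistics*, 34:2326–2366, 2006.
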